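# Limits of Identifying Joint Confounding from Causal Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden confounder makes the mechanisms of its children shift together, so it can be detected from how each variable partitions a set of contexts. We ask how many contexts this takes when confounders overlap arbitrarily, with fewer than $r$ per variable. We assume that mechanisms are drawn independently from one known law, that a confounder's shift moves exactly its children, and that the partitions are given without error.

For every fixed sparse law, as $r\to\infty$ with between $r^2$ and $\exp(e^{o(r)})$ variables, we determine the exact minimax exponent for methods that use these partitions. Finding the confounded *pairs* takes $e^{(\gamma+o(1))r}$ contexts, where $\gamma$ is an explicit function of Rényi entropies. Finding the jointly confounded *sets* has a strictly larger explicit exponent if shifted mechanisms can recur, and takes $e^{\Theta(r\log r)}$ contexts if they cannot. For non-recurring shifts of probability $\Theta(1/r)$ and at least $r^5$ variables, we determine both costs up to constant factors and locate the threshold at which sets become harder than pairs.

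## 1 INTRODUCTION

Data from several contexts can expose common causes that nobody measured. When a hidden variable changes between two hospitals or two experiments, all of its children appear to change at once.

Mameche et al. (2024) turn this into a nonparametric method. For each observed variable, they group the contexts in which its mechanism is the same, and they test the resulting partitions for dependence. In the limit of many contexts, this identifies the confounded pairs. Their further guarantees restrict how much confounders overlap. To identify which sets share a confounder, they assume *confounder minimality*, a bound on the density of latent edges. To orient edges, they allow at most $\log(0.5)/\log(1-p)$ confounders and spurious siblings per variable, where $p$ is the probability that a mechanism differs between two contexts.

We study how much overlap *any* method based on these partitions can handle when it identifies confounding. The answer is not determined by $p$. Consider two systems with $p=0.32$ and up to $r-1$ confounders per variable. In the first, each mechanism switches between two states of probabilities $0.8$ and $0.2$. In the second, every departure from the baseline produces a mechanism never seen before. To leading order in the exponent, the optimal numbers of contexts are as follows.

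| Shifts | Confounded pairs | Jointly confounded sets |
|---|---|---|
| Recurring | $e^{0.257\,r}$ | $e^{0.304\,r}$ |
| Fresh | $e^{0.386\,r}$ | $e^{0.193\,r\log_2 r}$ |

A recurring shift leaves a recognizable block in a partition, which we can compare with the other variables one at a time. A fresh shift leaves no such block. We may then have to wait until about $\log_2 r$ variables are undisturbed in the same context.

**Contributions** In the model of Section 2, we give matching lower and upper bounds on the exponent for every fixed shift law (Theorem 3.1). For rare shifts that are fresh or two-state, we give matching bounds up to constants (Theorem 3.2). For rare fresh shifts, sets cost no more than pairs up to twice the bound $\log(0.5)/\log(1-p)$, and polynomially more beyond it. Our algorithms need no minimality assumption and run in time polynomial in the size of their input.

## 2 PROBLEM AND ASSUMPTIONS

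We first describe the model and then the quantities that we want to determine.

### 2.1 Problem Setting

We observe variables $X_1,\dots,X_m$ in $n$ contexts. Confounders are exogenous and independent, and have distinct sets of at least two children. We name each confounder by its set of children, and the own mechanism of $X_i$ by $\{i\}$. Together these sets form a family $\mathcal E$ of subsets of $[m]$. Our only structural restriction is that each $i$ lies in at most $r$ members of $\mathcal E$. A set of variables is *jointly confounded* if one confounder contains it.

**Assumption 1 (Independent Sparse Shifts)** *The states $\xi_A(c)$ of the mechanisms $A\in\mathcal E$ in the contexts $c$ are i.i.d. from a law $\nu$. Its atoms have masses $a_1\ge a_2\ge\dots$, and $p=1-\sum_j a_j^2$ lies in $(0,1/2)$.*

This is the paintbox form (Kingman, 1978) of the independent, identically distributed and sparse shifts of Mameche et al. (2024). The law may have a continuous part. Since $a_1\ge 1-p>1/2$, there is a unique most likely state, the *baseline*. A mechanism in any other state is *shifted*.

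**Assumption 2 (Exact Partitions)** *We observe partitions $\Pi_1,\dots,\Pi_m$ of the contexts. Two contexts share a block of $\Pi_i$ if and only if they have the same label $\ell_i(c)=(\xi_A(c))_{A\ni i}$.*

The labels themselves are hidden. The assumption holds almost surely, for example, if $Z_A\sim N(\xi_A(c),1)$ and $X_i=\sum_{A\ni i}w_AZ_A$ with generic weights. It excludes systems in which conditioning on a confounded observed parent passes a shift on to further variables.

**Problem Statement.** Given $\nu$, $r$ and the partitions, find the confounded pairs, or find $\mathcal E$. We write $n_{\rm pair}$ and $n_{\rm set}$ for the least $n$ at which some method solves the respective task with probability at least $2/3$ for every $\mathcal E$.

### 2.2 Recurring and Fresh Shifts

We call $\nu$ *fresh* if the baseline is its only atom, and *recurring* otherwise. With natural logarithms, let

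$$\psi(t)=-\log\sum_j a_j^{1+t},\qquad h=-\log a_1,\qquad H_2=\psi(1)=-\log(1-p).$$

Here $\psi(t)/t$ is the Rényi entropy of order $1+t$, $h$ is the min-entropy, and $H_2$ is the collision entropy.

## 3 THE COST OF IDENTIFYING CONFOUNDING

We first quantify how often labels repeat, then construct two systems that are hard to tell apart, and finally state our main results. All proofs are in Appendix A.

### 3.1 Repeated Labels Are Rare

Let $P_i$ be the probability mass of the label that $X_i$ receives in a random context. It is the product of the independent weights $W_A=\nu(\{\xi_A\})$ over $A\ni i$. The label reappears among $n$ other contexts with probability of order $\min(1,nP_i)$.

**Lemma 3.1 (Repetition Rate)** Let $W_1,\dots,W_d$ be i.i.d. weights, fix $x>0$, and put $I(x)=\max_{0\le t\le1}(\psi(t)-tx)$. As $d\to\infty$,

$$e^{-dI(x)-o(d)}\le \mathbb E\min(1,e^{xd}W_1\cdots W_d)\le e^{-dI(x)}.$$

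### 3.2 Two Systems That Look Alike

For $k\ge2$, take $k+2$ *core* variables in $k$ groups

$$\{v_{1,0},v_{1,1}\},\quad \{v_{2,0},v_{2,1}\},\quad \{v_3\},\ \dots,\ \{v_k\}.$$

For $u\in\{0,1\}^k$, let $A_u=\{v_{1,u_1},v_{2,u_2}\}\cup\{v_l:l\ge3,\ u_l=1\}$. The *even* system has the confounders $A_u$ with $\sum_lu_l$ even, and the *odd* system has the others. A *transversal* contains exactly one variable from each group, so there are four transversals. We write $N(S)$ for the number of mechanisms that meet $S$.

**Lemma 3.2 (Parity)** If any one group is deleted, the two systems agree up to renaming confounders. Their values $N(S)$ differ by one if $S$ is a transversal, and agree otherwise. Each transversal is jointly confounded in exactly one system.

For $k=4$, any three partitions thus have the same joint law in both systems. Without minimality, no criterion based on the laws of triples can identify joint confounding.

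Each core variable $v$ lies in $2^{k-2}$ of these confounders. We give it $d=r-2^{k-2}$ further mechanisms, called its *mask*. These are its own mechanism and $d-1$ confounders $\{v,y\}$, each with a new variable $y$.

### 3.3 Confounded Pairs and Beyond

We define

$$\gamma_{\rm pair}=\max_{0\le t\le1}\frac{2\psi(t)}{1+2t},\qquad \gamma_{\rm set}=\max_{0\le t\le1}\frac{h+\psi(t)}{1+t}.$$

Rearranging shows that $x-\gamma_{\rm pair}$ has the sign of $x-2I(x)$, and $x-\gamma_{\rm set}$ has the sign of $x-h-I(x)$.

**Theorem 3.1 (Optimal Exponents)** Fix $\nu$ under Assumptions 1 and 2. Let $r\to\infty$ with $m\ge r^2$ and $\log\log m=o(r)$.

1. We have $\log n_{\rm pair}=(\gamma_{\rm pair}+o(1))\,r$.
2. If $\nu$ is recurring, then $\log n_{\rm set}=(\gamma_{\rm set}+o(1))\,r$, and $\gamma_{\rm pair}<\gamma_{\rm set}<H_2$.
3. If $\nu$ is fresh, then $\log n_{\rm set}=(H_2/2+o(1))\,r\log_2r$, and $\gamma_{\rm pair}=H_2$.

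For pairs, we need contexts whose labels repeat in both variables, which costs $2I(x)$. For sets with recurring shifts, we need contexts that lie in one of the largest blocks of one variable and repeat in another, which costs $h+I(x)$. Below this point, the blocks of the masks do not link up into large connected components, and the parity stays hidden. A second atom of any fixed mass, however small, removes the factor $\log r$ from the exponent.

### 3.4 Rare Shifts

We next let shifts become rarer as $r$ grows, so that a variable with $r$ mechanisms stays at baseline with constant probability $e^{-\lambda}$.

**Theorem 3.2 (Phase Transition)** Under Assumptions 1 and 2, fix $\lambda>0$ and let $a_1=e^{-\lambda/r}$. For all large $r$ and all $m\ge r^5$, the following hold up to factors depending only on $\lambda$.

1. If $\nu$ is fresh, then with $\beta=\max\{0,\log_2(e^\lambda-1)\}$,
$$n_{\rm pair}\asymp r^2\log m,\qquad n_{\rm set}\asymp r^2\Big(\frac r{\log r}\Big)^{\beta}\log m.$$
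2. If $\nu$ is supported on two states, then $n_{\rm pair}\asymp n_{\rm set}\asymp r\log m$.

In both cases $(1-p)^r\to e^{-2\lambda}$. The bound $r\le\log(0.5)/\log(1-p)$ therefore corresponds to $\lambda\le\frac12\log2$, whereas $\beta$ becomes positive beyond $\lambda=\log2$.

For fresh shifts, looking beyond the partitions does not help to find sets.

**Proposition 3.1 (Arbitrary Methods)** The lower bounds on $n_{\rm set}$ for fresh shifts in both theorems also hold for methods that receive the exact distribution of $X$ in every context.

## 4 DISCOVERING OVERLAPPING CONFOUNDERS

We now describe the procedures that attain the bounds.

**Scoring Repetitions** We split the contexts into batches of size $n\ge2$ and put $F(y)=1-(1-y)^n$. If a context shares its block of $\Pi_j$ with $K$ contexts of another batch, we give it the score $1-(1-\alpha)^K$, where $\alpha\in(0,1]$. Given its label, the expected score is $F(\alpha P_j)$.

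**Lemma 4.1 (Estimating Scores)** Let $f$ be the constant $1$, the indicator of a label of $X_i$ whose block is known, or $F(\alpha'P_i)$. Let $\tau=\mathbb E[fF(\alpha P_j)]$. From $O(n\log(2/\delta))$ further contexts we can estimate $\sqrt\tau$ to within $7/\sqrt n$, with probability at least $1-\delta$.

We set $\rho=a_2/a_1$ for recurring shifts and $\rho=1/2$ for fresh ones. We try all $\alpha,\alpha'\in\{1,\rho,\dots,\rho^L\}$, where $L=\lceil2\log n/\log(1/\rho)\rceil$.

**Finding Pairs** A shared confounder at baseline makes repetitions more likely for both of its children. We therefore estimate

$$D_{\rm pair}=\sqrt{\mathbb E[F(\alpha'P_i)F(\alpha P_j)]}-\sqrt{\mathbb EF(\alpha'P_i)\,\mathbb EF(\alpha P_j)},$$

and report $\{i,j\}$ if some estimate exceeds $21/\sqrt n$.

**Finding Sets under Recurring Shifts** In a separate batch, we find the largest block $B_0$ of $\Pi_i$ and all blocks $B$ that are about $\rho$ times as large. In each such $B$, a single mechanism $A\ni i$ is shifted. We estimate

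$$D_{\rm set}=\sqrt{\rho\,\mathbb E[1_{B_0}F(\alpha P_j)]}-\sqrt{\mathbb E[1_BF(\alpha P_j)]},$$

and report $j\in A$ if some estimate exceeds $21/\sqrt n$.

**Proposition 4.1 (Recovery from Repetitions)** Fix $\nu$, let $\log\log m=o(r)$, and take $n=\lceil e^{xr}\rceil$. For large $r$, using $O(n\log(mr))$ contexts and with probability at least $2/3$, the first rule finds the confounded pairs if $x>\gamma_{\rm pair}$. The second finds $\mathcal E$ if $\nu$ is recurring and $x>\gamma_{\rm set}$.

**Finding Sets under Fresh Shifts** Write $a=a_1$, $q=1-a$, $\theta=a^r$ and $\sigma=\min(\theta,1/2)$. Let $z_i$ indicate that all mechanisms of $X_i$ are at baseline, so that $\mathbb E\prod_{i\in S}z_i=a^{N(S)}$. Once $N$ is known on the proper subsets of $S$, we find $N(S)$ by estimating the mean of $\prod_{i\in S}(z_i-\sigma)$ and rounding. We rebuild $\mathcal E$ from these counts one variable at a time, using only sets of size at most $\log_2r+2$.

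**Proposition 4.2 (Recovery from Baselines)** For every fresh $\nu$, we can find $\mathcal E$ with probability at least $2/3$ from $O(q^{-2}V\log(mr))$ contexts, where

$$V=\max_{1\le k\le\log_2r+2}(1-\sigma)^k\,a^{-kr+(k-4)2^{k-3}}.$$

For the confounded pairs, the maximum over $k\le2$ suffices.

## 5 RELATED WORK

Perry et al. (2022) use sparse mechanism shifts to orient causal graphs, and Karlsson and Krijthe (2023) use multiple environments to detect confounding of a treatment effect. The partition approach and the problem of finding jointly confounded sets are those of Mameche et al. (2024). Reddy and Balasubramanian (2024) add measures of confounding strength, retaining minimality and a criterion on triples. Nanavati et al. (2026) distinguish confounding from selection, with an identifiability theorem for a single latent variable. We are not aware of published minimax bounds on the number of contexts for finding these sets.

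Fresh shifts yield a two-layer OR network. Kearns and Mansour (1998) recover such networks, with a known common input bias, by adding one output at a time. We follow this scheme. They examine $r+1$ outputs jointly, at a cost exponential in a power of $r$. Later algorithms allow general noisy-OR weights under structural conditions (Halpern and Sontag, 2013; Arora et al., 2017).

The fresh case also resembles population recovery (Dvir et al., 2012). There, Wigderson and Yehudayoff (2012) use logarithmically many coordinates at a time, and Polyanskiy et al. (2017) find a phase transition at erasure probability $1/2$. Our product statistic is the analogue of the unbiased estimator in that literature. In our setting, the noise is unknown, correlated, and partly visible through other variables.

The even and odd families are a classical null design (Frankl and Pach, 1983). The recursion in Lemma A.2 is the standard one for shattered sets (see Anstee et al., 2002).

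## 6 DISCUSSION & CONCLUSION

In the model studied here, confounder minimality can be dropped, and we have determined the cost of dropping it. Sparsity alone does not fix this cost, since it matters greatly whether a shifted mechanism is ever seen again. For experimental design, this favors repeating an intervention over introducing a new one.

Our algorithms rely on exact partitions and on a common, known shift law. The lower bounds hold despite these advantages. Optimal rates for unknown or unequal laws remain open, and we have not addressed edge orientation.

## A Proofs

### A.1 Preliminaries

*Proof of Lemma 3.1.* The upper bound follows from $\min(1,y)\le y^t$ for $y>0$ and $t\in[0,1]$.

For the lower bound, let $t$ attain $I(x)$. Give atom $j$ the tilted probability $a_j^{1+t}e^{\psi(t)}$ and put $Y=-\sum_l\log W_l$. The expectation equals

$$e^{-d\psi(t)}\,\mathbb E_t\big[e^{tY}\min(1,e^{xd-Y})\big].$$

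Optimality gives $\psi'(t)=x$ if $0<t<1$, $\psi'(0+)\le x$ if $t=0$, and $\psi'(1)\ge x$ if $t=1$. This derivative is finite, and under the tilted law $Y/d$ converges to it in probability. In all three cases the integrand is $e^{txd+o(d)}$ with probability tending to one. □

*Proof of Lemma 3.2.* Flipping $u_l$ is a bijection from even to odd vectors that leaves $A_u$ unchanged outside group $l$. This proves the first claim.

The vectors $u$ with $A_u\cap S=\emptyset$ form a possibly empty subcube. It has equally many even and odd members unless it is a single point, which happens exactly when $S$ is a transversal. Finally, a transversal is contained in exactly one $A_u$. □

We also record two inequalities that follow directly from the definition of $\psi$:

$$\psi(t')\ge\psi(t)+(t'-t)h\quad(t'>t\ge0),\qquad \psi(t)\le(1+t)h.\tag{1}$$

For recurring $\nu$ both are strict. Hence $H_2>h$, and $\gamma_{\rm set}\ge(h+H_2)/2>h$. For $t\in[0,1]$, we have $h+\psi(t)\le H_2+th\le(1+t)H_2$ with at least one inequality strict. Moreover,

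$$\frac{h+\psi(t)}{1+t}-\frac{2\psi(t)}{1+2t}=\frac{(1+2t)h-\psi(t)}{(1+t)(1+2t)}>0.$$

Thus $\gamma_{\rm pair}<\gamma_{\rm set}<H_2$. For fresh $\nu$, we have $\psi(t)=(1+t)h$ and $\gamma_{\rm pair}=2h=H_2$.

### A.2 Recovery from Repetitions

*Proof of Lemma 4.1.* Let $u(\ell)$ be the score of a label $\ell$ of mass $P(\ell)>0$, computed from one reference batch. Labels of mass zero have score zero almost surely. Scores of distinct labels have nonpositive covariance, because

$$(1-\alpha P(\ell)-\alpha P(\ell'))^n\le(1-\alpha P(\ell))^n(1-\alpha P(\ell'))^n.$$

With $y=\alpha P(\ell)$, the mean value theorem gives

$$\operatorname{Var}u(\ell)=(1-2y+\alpha y)^n-(1-y)^{2n}\le\frac{(ny)^2(1-y)^{n-1}}{nP(\ell)}\le\frac{5F(y)}{nP(\ell)}.$$

The last step uses $s^2e^{-s/2}\le3\min(1,s)$ and $F(y)\ge(1-1/e)\min(1,ny)$. Consequently, for weights $0\le w(\ell)\le P(\ell)$,

$$\operatorname{Var}\sum_\ell w(\ell)u(\ell)\le\frac5n\,\mathbb E\sum_\ell w(\ell)u(\ell).\tag{2}$$

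If $f=F(\alpha'P_i)$, let $v$ be the corresponding score from a second reference batch. Otherwise let $v=f$. Let $T$ be the average of $v(\ell_i(c))u(\ell_j(c))$ over a third batch, so that $\mathbb ET=\tau$.

The summands lie in $[0,1]$, so the expected variance given the reference batches is at most $\tau/n$. To bound the variance of the conditional mean, apply (2) to $u$ with $v$ fixed, and then to $v$ with $u$ replaced by its expectation. In total, $\operatorname{Var}T\le11\tau/n$.

By Chebyshev's inequality, $|T-\tau|\le7\sqrt{\tau/n}$ with probability above $3/4$. On this event $|\sqrt T-\sqrt\tau|\le7/\sqrt n$. We take the median of independent repetitions. □

**Lemma A.1 (Leading Blocks)** Let $\nu$ be fixed and recurring, or as in Theorem 3.2(2). Let $\pi\ge a_1^r$ be the mass of the baseline label of $X_i$. From $n$ contexts we can identify its block, and all blocks of labels of mass $\rho\pi$, except with probability $O(1/(\rho\pi))\,e^{-\Omega(n\rho\pi)}$. These labels are exactly those with one mechanism at an atom of mass $a_2$ and all others at baseline.

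*Proof.* The labels just described have mass $\rho\pi$. Every other non-baseline label has two shifted mechanisms or uses a state of mass below $a_2$. Its mass is therefore at most $\kappa\rho\pi$, for a constant $\kappa<1$ that also satisfies $\rho\le\kappa$.

It suffices to estimate each mass $P(\ell)$ to within $\varepsilon\max(P(\ell),\rho\pi)$, for a small constant $\varepsilon$. Group all labels of mass below $\varepsilon\rho\pi/4$ into $O(1/(\rho\pi))$ bins of mass at most $\varepsilon\rho\pi/2$. Chernoff's bound, applied to these bins and to the $O(1/(\rho\pi))$ remaining labels, gives the claim. □

*Proof of Proposition 4.1.* There are polynomially many contrasts in $m$ and $r$. By Lemma 4.1, we estimate all of them to within $21/\sqrt n$ with probability at least $0.9$. It suffices to show that the contrasts vanish in the negative case, and that one of them is much larger than $n^{-1/2}$ in the positive case.

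*Choosing $\alpha$.* Let $\mu(\alpha)$ be the mean of $F(\alpha P_j)$ given that some specified mechanisms are at baseline. This conditioning only increases $P_j$, as does having fewer than $r$ mechanisms. Since $x>I(x)$ in both parts of the proposition, Lemma 3.1 gives

$$\mu(1)\ge e^{-rI(x)-o(r)}\ge2/n.$$

Also $\mu(\rho^L)\le n\rho^L\le1/n$. By telescoping, some grid point $\alpha$ satisfies

$$\mu(\alpha)-\mu(\rho\alpha)\ge\frac{\mu(1)}{2L},\qquad\text{where }L=O(r).\tag{3}$$

*Pairs.* If $i,j$ are unconfounded, then $P_i,P_j$ are independent and $D_{\rm pair}=0$. Otherwise, let $G$ be the event that a chosen shared confounder is at baseline, and define $\mu_i,\mu_j$ by conditioning on $G$. Off $G$, the weight of this confounder is at most $\rho a_1$. Hence $\mathbb E[F(\alpha P_j)\mid G^c]\le\mu_j(\rho\alpha)$, and likewise for $i$.

Increasing functions of independent real variables have nonnegative covariance (Harris, 1960). This applies to the weights both given $G$ and given $G^c$. With $\alpha',\alpha$ chosen by (3), the law of total covariance gives

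$$\operatorname{Cov}\big(F(\alpha'P_i),F(\alpha P_j)\big)\ge a_1(1-a_1)\frac{\mu_i(1)\mu_j(1)}{4L^2}.$$

The product of the two means is at most $\mu_i(1)\mu_j(1)$. Therefore

$$D_{\rm pair}\ge\Omega(L^{-2})\sqrt{\mu_i(1)\mu_j(1)}\ge e^{-rI(x)-o(r)}.$$

This is much larger than $n^{-1/2}$, because $x>2I(x)$.

*Sets.* Since $x>h$ and $\log m=e^{o(r)}$, Lemma A.1 succeeds for all variables with probability tending to one. Let $B$ be a block in which only $A\ni i$ is shifted, and define $\mu$ by conditioning on the baseline label of $X_i$. Then

$$\mathbb E[1_{B_0}F(\alpha P_j)]=\pi\mu(\alpha),\qquad \mathbb E[1_BF(\alpha P_j)]=\begin{cases}\rho\pi\mu(\alpha),&j\notin A,\\ \rho\pi\mu(\rho\alpha),&j\in A.\end{cases}$$

Thus $D_{\rm set}=0$ if $j\notin A$. If $j\in A$, then (3) gives a grid point with

$$D_{\rm set}\ge\frac{\sqrt{\rho\pi\mu(1)}}{4L}\ge e^{-r(h+I(x))/2-o(r)}.$$

This is much larger than $n^{-1/2}$, because $x>h+I(x)$. Every $A\ni i$ has such a block, so we recover all of $\mathcal E$. □

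### A.3 Recovery from Baselines

A family *shatters* $T$ if its members intersect $T$ in all $2^{|T|}$ possible ways.

**Lemma A.2 (Shattered Sets)** For a finite family $\mathcal F$, we can compute in polynomial time a family $\mathcal D(\mathcal F)$ of $|\mathcal F|$ sets, each shattered by $\mathcal F$, with the following property. Every $g:\mathcal F\to\mathbb R$ is determined by the sums $\sum_{B\supseteq T}g(B)$ for $T\in\mathcal D(\mathcal F)$.

*Proof.* If $\mathcal F$ or the ground set is empty, take $\mathcal D(\mathcal F)=\mathcal F$. Otherwise pick an element $v$, and put $\mathcal F_0=\{B\in\mathcal F:v\notin B\}$ and $\mathcal F_1=\{B\setminus\{v\}:v\in B\in\mathcal F\}$. Define

$$\mathcal D(\mathcal F)=\mathcal D(\mathcal F_0\cup\mathcal F_1)\cup\{T\cup\{v\}:T\in\mathcal D(\mathcal F_0\cap\mathcal F_1)\}.$$

The size and shattering claims follow by induction. The families at each level of the recursion have total size $|\mathcal F|$, which bounds the running time.

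Suppose that all sums vanish, and extend $g$ by zero. By induction, the first part of $\mathcal D(\mathcal F)$ gives $g(B)+g(B\cup\{v\})=0$ for all $B\not\ni v$. Thus $g(B\cup\{v\})=0$ unless $B\in\mathcal F_0\cap\mathcal F_1$. The second part then gives $g=0$. □

*Proof of Proposition 4.2.* We have $V\ge1/(2\theta)$. So with probability at least $0.9$, every variable is at baseline in at least two contexts. Its baseline block is then its only non-singleton block, and we can read off $z$.

*Reconstruction.* The number of mechanisms containing a nonempty set $T$ is

$$M(T)=\sum_{\emptyset\ne S\subseteq T}(-1)^{|S|+1}N(S).$$

In particular, sets of size at most two determine the confounded pairs.

Suppose that we know the multiset of nonempty traces $A\cap[j-1]$ for $A\in\mathcal E$. Let $g(B)$ count the mechanisms with trace $B$ that contain $j$. For $i<j$, let $\mathcal F_i$ consist of the at most $r$ distinct traces containing $i$. Then

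$$\sum_{B\in\mathcal F_i,\ B\supseteq T}g(B)=M(T\cup\{i,j\}).$$

By Lemma A.2, these equations for $T\in\mathcal D(\mathcal F_i)$ determine $g$ on $\mathcal F_i$. A further $M(\{j\})-\sum_Bg(B)$ mechanisms have trace $\{j\}$ on $[j]$. This completes step $j$.

In total, we need $N(S)$ for $O(m^2r^2)$ sets. Each has size $k\le\log_2r+2$ and, if $k\ge2$, contains a set $U$ of size $k-2$ that $\mathcal E$ shatters. Counting incidences gives

$$N(S)\le kr-\sum_{U'\subseteq U}(|U'|-1)=kr-(k-4)2^{k-3}.\tag{4}$$

The final bound also holds for $k=1$.

*Estimation.* Let $f_S=\prod_{i\in S}(z_i-\sigma)$. Its mean is $a^{N(S)}$ plus terms determined by $N$ on the proper subsets of $S$.

For $T\subseteq S$, we have $N(S)\le N(T)+r|S\setminus T|$, so $a^{N(T)}\le a^{N(S)}\sigma^{-|S\setminus T|}$. Since $(z_i-\sigma)^2=\sigma^2+(1-2\sigma)z_i$ and $\sigma\le1/2$,

$$\mathbb Ef_S^2=\sum_{T\subseteq S}\sigma^{2|S\setminus T|}(1-2\sigma)^{|T|}a^{N(T)}\le(1-\sigma)^ka^{N(S)}\le Va^{2N(S)},$$

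where the last step is (4). A median of means over $O(q^{-2}V\log(1/\delta))$ contexts therefore estimates $a^{N(S)}$ to relative error $q/3$, with probability $1-\delta$. Rounding to the nearest power of $a$ gives $N(S)$ exactly.

We process subsets before supersets. Until the first error, the sequence of queried sets is determined by $\mathcal E$. We may thus reuse the same contexts and take a union bound, with $\delta$ a small multiple of $(mr)^{-2}$. □

### A.4 Proof of Theorem 3.1

The upper bounds follow from Propositions 4.1 and 4.2, the latter with $\log V\le hr(\log_2r+2)+h$. We compared the exponents in A.1.

For the lower bounds, we use the masked systems of Section 3.2. They have at most $(k+2)r\le m$ variables, and we leave the remaining variables unconfounded. By Lemma 3.2, a successful method distinguishes the even system from the odd one, where we take $k=2$ for pairs. This requires total variation distance at least $1/3$.

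*Small components hide the parity.* Reveal the states of all mechanisms other than the $A_u$. This determines all non-core partitions. For each core variable $v$, it also determines the partition $\Lambda_v$ induced by the mask of $v$, which $\Pi_v$ refines. The $\Lambda_v$ are independent.

Form the bipartite graph that joins each context to the non-singleton blocks of the $\Lambda_v$ containing it. Every block of a core partition lies within one component. Given the revealed states, the restrictions of the core partitions to different components are independent.

If a component has fewer than $k$ blocks, some group contributes none. The partitions of that group consist of singletons on this component. By Lemma 3.2, the other core partitions have the same joint law there in both systems. Hence the total variation distance is at most the probability that some component has at least $k$ blocks.

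*Large components are unlikely.* Let $n\le e^{xd}$. A component with at least $k$ blocks contains a tree with exactly $k$ blocks, all of whose leaves are blocks. Suppose that it has $s$ contexts, $k_1$ leaves and $k_2=k-k_1$ other blocks, and let $\delta_b$ be the degree of block $b$ in the tree. Counting its $k+s-1$ edges gives

$$s\le k-1,\qquad\sum_{b:\,\delta_b\ge2}(\delta_b-2)=s-1-k_2.$$

Fix the shape of the tree, the variable to which each block belongs, and the $s$ contexts. For fixed $k$, there are $O(n^s)$ such choices with $s$ contexts.

The blocks of one variable have disjoint sets of tree neighbors and distinct mask labels $\ell_b$. The neighbors carry these labels with probability $\prod_bP(\ell_b)^{\delta_b}$. Each leaf label must also occur outside these neighbors. As distinct labels need distinct contexts, this has probability at most $\prod_{b\text{ leaf}}\min(1,nP(\ell_b))$.

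We now sum over labels and multiply over the independent variables. By Lemma 3.1, each leaf contributes at most $e^{-dI(x)}$. By (1), each other block contributes

$$\sum_\ell P(\ell)^{\delta_b}=e^{-d\psi(\delta_b-1)}\le e^{-d(H_2+(\delta_b-2)h)}.$$

The expected number of trees of a given shape is thus $O(e^{d\eta})$, where

$$\eta=s(x-h)-k_1I(x)-k_2(H_2-h)+h.$$

*Part 1.* For $k=2$ we have $s=1$ and $k_1=2$, so $\eta=x-2I(x)$. This is negative for every $x<\gamma_{\rm pair}$. Since $d=r-1$, the lower bound follows.

*Part 2.* Let $h<x<\gamma_{\rm set}$. Then $\varepsilon=\min\{h+I(x)-x,\ H_2-x\}$ is positive. Using $s\le k_1+k_2$,

$$\eta\le k_1(x-h-I(x))+k_2(x-H_2)+h\le h-k\varepsilon.$$

Choose a constant $k\ge2$ with $k>h/\varepsilon$. The total variation distance then tends to zero, while $d=r-O(1)$.

*Part 3.* The partitions are almost surely functions of the vectors $z(c)$, so we reveal these, together with all mechanisms other than the $A_u$. Suppose that in context $c$, every variable of some group has a shifted mask. Then $z(c)$ vanishes on that group, and by Lemma 3.2 it has the same conditional law in both systems.

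Otherwise, the masks of a whole transversal are at baseline, which has probability at most $4e^{-hdk}$. Success therefore requires $n\ge e^{hdk}/12$. With $k=\lfloor\log_2(r/\log r)\rfloor$, we have $dk=(1-o(1))\,r\log_2r$. Finally, $h=H_2/2$. □

### A.5 Proof of Theorem 3.2

Here $\theta=e^{-\lambda}$ and $q\asymp1/r$. Constants may depend on $\lambda$.

*Independent copies.* Suppose that under the uniform prior, every test between two systems errs with probability at least $\frac14e^{-n\kappa}$. Take $R$ disjoint copies and choose the system in each independently. The posterior factorizes, so all choices are recovered with probability at most $(1-\frac14e^{-n\kappa})^R$. Success requires

$$n\ge\kappa^{-1}\log(R/2).\tag{5}$$

By the Bretagnolle–Huber inequality, the hypothesis holds whenever $\kappa$ bounds the $\chi^2$-divergence between the observations from one context (Tsybakov, 2009, Lemmas 2.6 and 2.7).

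*Part 1, upper bounds.* We apply Proposition 4.2. The terms with $k\le2$ are bounded, which settles pairs. For sets, $(1-\sigma)/\theta\le2^\beta$, so the $k$-th term of $V$ is at most

$$2^{\beta k}\exp\big(-\lambda(k-4)2^{k-3}/r\big).$$

Write $2^k=yr/\log r$. For $y\le1$, the term is $O((r/\log r)^\beta)$. For $y>1$ and large $r$, we have $k-4\ge\log r$, so the term is at most $(r/\log r)^\beta y^\beta e^{-\lambda y/8}$. This has the same order.

*Part 1, hiding the masks.* The variables $y$ of Section 3.2 would reveal too much about the masks, so we confound them as well. Each core variable $v$ becomes the root of a tree. It has $d-1$ children $y$, each $y$ has $r-2$ children $w$, and each $w$ has $r-2$ leaves. Every edge is a confounder. A tree has at most $r^3$ vertices, and each variable lies in at most $r$ mechanisms. We assume $2^k\le r/\log r$.

Fix one context. Let $O_v$ consist of the values $z$ at the non-root vertices of this tree, together with the states of all its mechanisms that contain neither $v$ nor a child $y$. Let $\theta_v$ be the probability, given $O_v$, that the mask of $v$ is at baseline. We claim that

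$$\omega:=\mathbb E\frac{\theta_v}{1-\theta_v}\le\frac{1+O(1/\log r)}{e^\lambda-1}.\tag{6}$$

Let $q_y$ be the probability, given $O_v$, that $\{v,y\}$ is shifted. The subtrees are independent. Hence the $q_y$ are i.i.d. with mean $q$, and $\theta_v=a\prod_y(1-q_y)$.

Call a child $w$ of $y$ *covered* if one of its $r-1$ revealed mechanisms is shifted. The number of covered children is $J\sim\operatorname{Bin}(r-2,1-a^{r-1})$. For uncovered $w$, the value $z_w$ shows whether $\{y,w\}$ is shifted. The other $J+2$ mechanisms of $y$ enter $O_v$ only through $z_y$.

If $z_y=1$, then $q_y=0$. If an edge to an uncovered child is shifted, then $q_y=q$. In the remaining case, $q_y=q/(1-a^{J+2})$. Since $1-a^{J+2}\ge(J+2)q\theta$, we always have

$$q_y\le\frac1{\theta(J+2)}.$$

Chernoff's bound for $J$ now gives $\mathbb Eq_y^2=O(r^{-2})$.

For independent nonnegative variables, the inequality $e^{-s}\le1-s+s^2/2$ yields

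$$\mathbb P\Big(\sum_yq_y\le(d-1)q-\epsilon\Big)\le\exp\Big(-\frac{\epsilon^2}{2\sum_y\mathbb Eq_y^2}\Big).$$

Take $\epsilon=r^{-1/3}$, and note that $(d-1)q=\lambda-O(1/\log r)$. Except with probability $e^{-\Omega(r^{1/3})}$, we obtain $\theta_v\le\theta(1+O(1/\log r))$. Always $0<\theta_v\le a$, so the odds in (6) are always $O(r)$. This proves (6).

*Part 1, lower bounds.* We reveal $O=(O_v)_v$, which has the same law in both systems. Let $Q_0,Q_1$ be the conditional laws of $z$ on the core. By Lemma 3.2, their moments $\mathbb E[\prod_{v\in T}z_v\mid O]$ agree unless $T$ is a transversal, where they differ by at most $q\prod_{v\in T}\theta_v$. Inclusion–exclusion and Cauchy–Schwarz give

$$(Q_0(z)-Q_1(z))^2\le4q^2\sum_{T\text{ transversal}}1[z=0\text{ outside }T]\prod_{v\in T}\theta_v^2.$$

All confounders $A_u$ are at baseline with probability $a^{2^{k-1}}\ge\theta$. Hence $Q_1(z)\ge\theta\prod_v\theta_v^{z_v}(1-\theta_v)^{1-z_v}$. Dividing and summing over $z$,

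$$\chi^2(Q_0\|Q_1)\le\frac{4q^2}\theta\sum_{T\text{ transversal}}\ \prod_{v\in T}\frac{\theta_v}{1-\theta_v}\prod_{v\notin T}\frac1{1-\theta_v}.$$

The $\theta_v$ are independent, and two core variables lie outside each $T$. By (6) and $k=O(\log r)$, the divergence for one context is at most

$$\kappa=16q^2\theta^{-1}\omega^k(1+\omega)^2=O\big(r^{-2}(e^\lambda-1)^{-k}\big).$$

Since $m\ge r^5$, there is room for $R\ge m^{1/5}$ copies. With $k=2$, inequality (5) gives $n_{\rm set}\ge n_{\rm pair}=\Omega(r^2\log m)$. For $\lambda>\log2$, taking $k=\lfloor\log_2(r/\log r)\rfloor$ gives the additional factor $(r/\log r)^\beta$ for sets.

*Part 2.* Here $\rho\pi\ge q\theta$. By Lemma A.1, $O(r\log m)$ contexts identify, for every $i$, the baseline block and the blocks in which a single $A\ni i$ is shifted. If $j\in A$, the block of $A$ is disjoint from the baseline block of $\Pi_j$. If $j\notin A$, each context lies in both with probability at least $q\theta^2$. A union bound shows that these intersections determine $\mathcal E$ from $O(r\log m)$ contexts.

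For the lower bound, compare a confounded pair with an unconfounded one. With probability $e^{-\lambda n/r}$, the confounder stays at baseline throughout and has no effect on the partitions. Every test therefore errs with probability at least $\frac12e^{-\lambda n/r}$. We apply (5) with $R=\lfloor m/2\rfloor$. □

### A.6 Proof of Proposition 3.1

The lower bounds for fresh shifts hold for an observer who sees all vectors $z(c)$. For sets, we may take $k\ge3$ throughout, using $k=3$ when $\beta=0$. It therefore suffices to realize the systems so that the distribution in context $c$ can be simulated from $z(c)$ without knowing the parity.

Let all variables take values modulo one. For $A\in\mathcal E$, set

$$Z_A=(\phi_{A,i}+G_A)_{i\in A},\qquad X_i=\sum_{A\ni i}Z_{A,i},$$

with independent standard Gaussians $G_A$. The vector $\phi_A$ is zero at baseline, and a shift draws it uniformly from the torus. Both assumptions hold.

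In each context, $X$ is a wrapped Gaussian. Its underlying covariance matrix has entries $M(\{i,j\})$, which by Lemma 3.2 do not depend on the parity when $k\ge3$. Its location is zero in the coordinates with $z_i=1$, and is independent and uniform in the others. This is the required simulation. □
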